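# Constant-Factor Strong Mediated Equilibria in Finite Games with a Safe, Harmless Action

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *pay or play* game each player either pays a fixed cost or bears a cost that grows with the set of players who do not pay. Equilibria of these games resist self-enforcing deviations by coalitions, but a coalition that can randomize jointly may do far better. We show that a mediator, who acts for those players who authorize it, limits this gain to a constant factor. Every pay or play game has a mediator whose use is an exact, Pareto efficient Nash equilibrium, and against which no coalition has a correlated deviation that multiplies the savings of all its members (relative to paying) by more than $e$. Our main theorem extends this, with factor $6e$, to every finite game in which each player has an action that guarantees him a nonnegative payoff and is always weakly best for everybody else. We assume no concavity, no symmetry and no bound on coalition size. Exact stability can be impossible. With $n$ players, the factor can be $\Omega(n/\log n)$ without a mediator, and $\Omega(\sqrt n)$ if the safe action is not harmless. When transfers are allowed, $e$ is the optimal factor for pay or play games.

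## 1 Introduction

Equilibria that withstand deviations by groups rarely exist. Oren, Schapira and Tennenholtz [14] identified a simple class, *pay or play* games, in which some of this resilience comes for free. Every equilibrium of such a game is *semi-strong*: if a group can profit from a joint mixed deviation, then one of its members would betray it. They also showed that the protection ends there, since even two players may profit from a binding agreement to randomize. This leaves open how much stability can be had against coalitions that make binding agreements and coordinate their coins.

We answer this question up to a constant factor. The property responsible for the answer is that paying never hurts anybody else. This property is shared by many games with more than two actions, and our result extends to all finite games that have it, with payoffs normalized as below.

**A Game-Theoretic Formulation.** We consider finite games in which each player has an action, *pay*, that is *safe* (it gives him a nonnegative payoff) and *harmless* (switching to it never lowers another player's payoff). In a pay or play game, the payoff of a player is the amount he saves relative to paying.

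Following Monderer and Tennenholtz [12], we add a *mediator*. Each player may act on his own or let the mediator act for him. The mediator cannot make payments or constrain players who decline its services. It can only commit to a lottery over the actions of its clients, as a function of who they are. We call it *$\kappa$-strong* if using it is a Nash equilibrium and no coalition has a correlated deviation that gives every member more than $\kappa$ times his equilibrium payoff.

**Our Contributions.** We prove two existence theorems.

- Every pay or play game has a Pareto efficient $e$-strong mediator (Theorem 4.1). This holds more generally when each player also has a *most harmful* action.
- Every finite game with safe, harmless actions has a Pareto efficient $6e$-strong mediator (Theorem 5.1).

The second theorem is our main result. In particular, it shows that a constant-factor approximation of Aumann's $\beta$-core is nonempty in all these games.

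Both proofs find a stable *fractional* assignment of players to coalitions and then round it to a lottery. Harmlessness is what makes rounding possible, because a player who is claimed by two coalitions can pay and so disappoint neither. Without a most harmful action there is no obvious way to punish a deviation. Our main technical step builds the punishment and the cooperative lottery from the same random process, and couples the two.

Section 6 shows the limits of these results. A pay or play game need not have a $1$-strong mediator. The factor can be $\Omega(n/\log n)$ without the mediator's threat, and $\Omega(\sqrt n)$ without harmlessness. With transfers, the factor $e$ is exactly optimal for pay or play games. We do not determine the best constant without transfers, and our existence proofs do not give efficient algorithms.

**Related Work.** Strong equilibria and the $\alpha$- and $\beta$-cores go back to Aumann [2, 3]. Scarf [17, 18] proved that the $\alpha$-core is nonempty when payoffs are quasi-concave in the joint strategy. Zhao [20] obtained a $\beta$-core with transfers under concavity and a separability condition. Monderer and Tennenholtz [12] proved that exact strong mediated equilibria exist in two-player games and in certain symmetric games. Rozenfeld and Tennenholtz [16] studied mediators with more information.

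The closest existence theorem is due to Masuzawa [11]. He showed that the $\alpha$-core is nonempty, without convexity, when each player's strategies are totally ordered by the harm they do to others. This covers pay or play games as long as coalitions do not correlate. Theorem 6.1 shows that it does not extend to correlated lotteries. Our main theorem allows such lotteries and needs no ordering of actions.

Approximate stability has been studied in several forms. For superadditive games with transfers, the worst-case factor is $\Theta(\sqrt n)$ [4]. Rahn and Schäfer [15] consider approximate strong equilibria of coordination games, and Liu, Farina and Ozdaglar [10] minimize coalitional gains computationally. Fain, Munagala and Shah [6] and Munagala et al. [13] obtain approximate cores for public goods by rounding fractional solutions, with additive or submodular utilities. We know of no earlier constant factor for the games considered here.

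Our fixed-point step is in the tradition of Scarf [17], Ichiishi [8], and Shapley and Vohra [19]. The factor $e$ arises as it does in the slotted version of the ALOHA protocol [1].

## 2 Model and Preliminaries

There is a set $N$ of $n$ players. Player $i$ has a finite action set $A_i$ and a payoff function $u_i$, which we extend to lotteries by expectation.

**Definition 2.1** *A game is a* generalized pay or play game *if every player $j$ has an action* pay *such that, for every profile $a$:*

1. *(Safety) $u_j(\mathrm{pay},a_{-j})\ge 0$.*
2. *(Harmlessness) $u_i(\mathrm{pay},a_{-j})\ge u_i(a)$ for all $i\ne j$.*

*It is* two-sided *if every $j$ also has an action* play *with $u_i(\mathrm{play},a_{-j})\le u_i(a)$ for all $a$ and all $i\neq j$.*

Safety can always be arranged by adding a constant to each payoff function. Its role is to fix the origin from which ratios are measured.

In a pay or play game [14], these are the only two actions. Player $i$ has cost $h_i$ if he pays. If he plays, his cost is $g_i(T)$, where $T$ is the set of players who play and $g_i$ is nondecreasing. We let $u_i$ be $h_i$ minus his cost. The resulting game is two-sided.

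A *mediator* consists of a lottery $\mu$ over profiles and a *threat* $\tau$. For each nonempty $L\subseteq N$, the threat specifies a lottery $\tau_L$ over the actions of $N\setminus L$. In the mediated game each player either *stays*, or *leaves* and chooses an action. If everybody stays, the profile is drawn from $\mu$. If the set of leavers is $L\ne\emptyset$, the actions of the others are drawn from $\tau_L$. We write $U_i=u_i(\mu)$.

**Definition 2.2** *Let $\kappa\ge1$. A mediator is* $\kappa$-strong *if the following hold.*

1. *It is a Nash equilibrium for everybody to stay.*
2. *For every nonempty $S\subseteq N$ and every distribution over $\prod_{j\in S}(A_j\cup\{\mathrm{stay}\})$, if $S$ follows this distribution and the others stay, then some $i\in S$ has expected payoff at most $\kappa U_i$.*

*It is* Pareto efficient *if no lottery over profiles Pareto dominates $\mu$.*

A coalition may thus randomize over which of its members leave. Restricting to deviations in which all of them leave gives the usual $\beta$-core condition, relaxed by the factor $\kappa$.

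The function $u_i^+=\max(u_i,0)$ inherits every property in Definition 2.1. We will use the following observation.

**Claim 2.3** *In a generalized pay or play game, for every profile $a$ there is a profile $a'$ with $u_i(a')\ge u_i^+(a)$ for all $i$.*

**Proof:** Switch to pay all players with $u_i(a)<0$. Safety gives the inequality for these players, and harmlessness gives it for the rest. □

## 3 From Fractional Coalitions to Mediators

A *plan* $b$ consists of a coalition $S_b$ and an instruction $b_j\in A_j\cup\{\mathrm{stay}\}$ for each $j\in S_b$, where not all instructions are stay. We say that $j$ *leaves in* $b$ if $j\in S_b$ and $b_j\neq\mathrm{stay}$. Let $B$ be the finite set of plans, and let $B_i=\{b: i\in S_b\}$.

Given a threat $\tau$, let $u_{i,b}$ be the expected payoff of $i$ when $S_b$ follows $b$ and all other players stay. Let
$$r_i=\max_{a_i\in A_i}u_i(a_i,\tau_{\{i\}})$$
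be the most that $i$ can get by leaving alone.

For weights $w\in\mathbb R_{\ge0}^B$, the *load* of player $i$ is $\delta_i(w)=\sum_{b\in B_i}w_b$. Define
$$W=\Big\{w\ge0:\ \sum_i\delta_i(w)\le n+1\Big\},\qquad X=\prod_i\Delta(A_i).$$

**Definition 3.1** *Consider a game with nonnegative payoffs. A* rounding scheme with factor $\kappa$ *is a continuous map from $(w,x)\in W\times X$ to threats $\tau(w,x)$ with the following property. Whenever all loads are at most $1$ and every $x_i$ is a best response to $\tau_{\{i\}}(w,x)$, there is a random profile $y$ such that, for all $i$,*
$$\mathbb E\,u_i(y)\ \ge\ (1-\delta_i)\,r_i+\frac1\kappa\sum_{b\in B_i}w_b\,u_{i,b}. \tag{1}$$
*Here $r_i$ and $u_{i,b}$ are computed under $\tau(w,x)$.*

The first term of (1) is not divided by $\kappa$. This is why we obtain an exact Nash equilibrium.

**Theorem 3.2** *Let $u$ be a generalized pay or play game. If $u^+$ has a rounding scheme with factor $\kappa\ge1$, then $u$ has a Pareto efficient $\kappa$-strong mediator whose threat is one of the scheme's threats.*

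**Proof:** We first work in the game $u^+$. Let $M$ be its largest payoff, and let $K=W\times X\times[0,M+1]^n$. A point $(w,x,s)\in K$ determines a threat $\tau(w,x)$. It therefore determines the numbers $u_{i,b}$ and $r_i$, and the *targets*
$$v_i=\kappa r_i+s_i.$$
All of these depend continuously on the point.

Call the point *blocked* if there are a coalition $S$ and a distribution $\lambda$ over plans with $S_b=S$ such that $\sum_b\lambda_bu_{i,b}>v_i$ for all $i\in S$. The blocked points form a relatively open subset of $K$.

Map $(w,x,s)$ to the set of all $(w',x',s')\in K$ that satisfy the following conditions.

- (a) Each $x'_i$ is a best response to $\tau_{\{i\}}(w,x)$.
- (b) Each $s'_i$ maximizes $s_i'\cdot(\delta_i(w)-1)$ over $[0,M+1]$.
- (c) For all $i$, we have $\sum_{b\in B_i}w'_b(u_{i,b}-v_i)\ge0$.
- (d) If $(w,x,s)$ is blocked, then $\sum_i\delta_i(w')=n+1$.

This set is convex. It is nonempty, since we can take $w'=(n+1)\lambda/|S|$ at a blocked point and $w'=0$ at any other point. The graph of the correspondence is closed. Indeed, (a)–(c) pass to limits by continuity, and (d) does so because a sequence converging to a blocked point is eventually blocked. By Kakutani's theorem there is a fixed point $(w,x,s)$.

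Suppose that $\delta_i>1$ for some $i$. Then (b) gives $v_i\ge M+1>u_{i,b}$ for all $b$, contradicting (c). So all loads are at most $1$. Their sum is at most $n$, and hence by (d) the fixed point is not blocked.

If $\delta_i<1$, then (b) gives $v_i=\kappa r_i$. Thus $(1-\delta_i)r_i=(1-\delta_i)v_i/\kappa$ for every $i$. By (a), the scheme provides a random profile $y$ satisfying (1). Using (c),
$$\mathbb E\,u^+_i(y)\ \ge\ (1-\delta_i)\frac{v_i}{\kappa}+\delta_i\frac{v_i}{\kappa}\ =\ \frac{v_i}{\kappa}\ \ge\ r_i .$$

We now return to the game $u$. By Claim 2.3, some lottery gives each $i$ at least $v_i/\kappa$. Among all such lotteries, let $\mu$ maximize the sum of payoffs. Then $\mu$ is Pareto efficient, and $U_i\ge v_i/\kappa\ge r_i\ge0$. Take the mediator $(\mu,\tau(w,x))$.

Since $u\le u^+$, a player who leaves alone gets at most $r_i\le U_i$. So staying is a Nash equilibrium. A deviation of a coalition $S$ is a mixture of "everybody stays" and a distribution $\lambda$ over plans with $S_b=S$. As the fixed point is not blocked, some $i\in S$ gets at most $v_i\le\kappa U_i$ from $\lambda$. He gets $U_i\le\kappa U_i$ when everybody stays, so he gets at most $\kappa U_i$ from the mixture. □

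## 4 Two-Sided Games

A *sample at rate $t$* is a random multiset of plans that contains $\mathrm{Poisson}(tw_b)$ copies of each plan $b$, independently across plans. For a multiset $R$, we write $R_i$ for its restriction to $B_i$.

**Theorem 4.1** *Every two-sided game, and in particular every pay or play game, has a Pareto efficient $e$-strong mediator. Its threat is to choose play for all its clients as soon as anybody leaves.*

**Proof:** By Theorem 3.2 it suffices to show that this constant threat is a rounding scheme with factor $e$ when payoffs are nonnegative. Draw a sample $R$ at rate $1$, and define $y_j$ as follows.

- If $R_j$ is empty, draw $y_j$ from $x_j$.
- If $R_j$ is a single copy of a plan $b$, let $y_j=b_j$, reading stay as play.
- If $R_j$ has two or more copies, let $y_j=\mathrm{pay}$.

Fix a player $i$. With probability $e^{-\delta_i}$ the multiset $R_i$ is empty. Then $i$ uses a best response to everybody else choosing play. No other behavior is worse for him, so he gets at least $r_i$.

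For each $b\in B_i$, with probability $w_be^{-\delta_i}$ the multiset $R_i$ is a single copy of $b$. Then $i$ follows $b$, and every other member of $S_b$ follows $b$ or pays. Each player outside $S_b$ does something that is no worse for $i$ than play. So $i$ gets at least $u_{i,b}$. Therefore
$$\mathbb E\,u_i(y)\ge e^{-\delta_i}r_i+e^{-\delta_i}\sum_{b\in B_i}w_bu_{i,b}.$$
Since $e^{-\delta_i}\ge1-\delta_i$ and $e^{-\delta_i}\ge1/e$, this implies (1). □

The mediator also retains the exact guarantees studied in [14].

**Claim 4.2** *In a pay or play game with the mediator of Theorem 4.1, no coalition has a pure deviation that strictly benefits all its members. The same is true of independently mixed deviations from which no member wishes to deviate further.*

**Proof:** In either kind of deviation, a member who leaves and pays with positive probability has payoff $0\le U_i$. In the mixed case this holds because he is indifferent among the choices he uses. If no member ever does so, the outcome is a mixture of $\mu$ and the profile in which everybody plays. That profile gives $i$ at most $r_i\le U_i$. □

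As in Aumann's work [2], repetition can replace the mediator.

**Corollary 4.3** *Repeat a two-sided game infinitely often, with perfect monitoring, and let each payoff be the lower limit of the average payoff. There is a pure Nash equilibrium from which no coalition can multiply the payoffs of all its members by more than $e$.*

**Proof:** The players follow a fixed sequence of profiles whose empirical distribution converges to $\mu$. After any departure they all choose play forever.

Consider a pure deviation of a coalition $S$. If it never departs, it yields $U$. Otherwise, the outsiders eventually always choose play. Pass to a subsequence along which the empirical distribution of the actions of $S$ converges to some $\nu$. Each member then gets at most $u_i(\nu,\mathrm{play}_{-S})$.

In both cases the members' payoff vector is weakly dominated by one that $S$ can attain in the mediated game. The set of such dominated vectors is closed and convex, so the same holds for randomized deviations. Now apply Theorem 4.1. □

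## 5 Generalized Pay or Play Games

Without a most harmful action, the preceding proof breaks down. The value of a plan now depends on the threat, and it may come entirely from rare combinations of the outsiders' actions. These combinations need not occur on the event that $i$ belongs to exactly one sampled plan.

We overcome this by building the threat from a sample of plans as well. To make the cooperative lottery comparable to the threat, we add a second sample of *decoys*, which are never carried out. We also let the players pay with some extra probability.

**Theorem 5.1** *Every finite generalized pay or play game has a Pareto efficient $6e$-strong mediator.*

By Theorem 3.2, it suffices to construct a rounding scheme with factor $6e$ when payoffs are nonnegative.

### 5.1 The Threat

Fix $(w,x)$. For a finite multiset $P$ of plans, define a random profile $z(P)$ with independent coordinates.

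- If $j$ leaves in no copy in $P$, draw $z_j$ from $x_j$.
- Otherwise, choose uniformly one of the copies in which $j$ leaves, and let $z_j$ be its instruction for $j$.

Let $\Pi$ be a sample at rate $1/3$. For $|L|\ge2$, let $\tau_L$ be the law of $z(\Pi)_{-L}$. For $L=\{\ell\}$, let $\tau_L$ be the law of $z(\Pi)_{-\ell}$ conditioned on $\Pi_\ell=\emptyset$. The law of a sample is continuous in $w$ in total variation, so $\tau$ is continuous in $(w,x)$.

From now on, assume that all loads are at most $1$ and that each $x_i$ is a best response to $\tau_{\{i\}}$.

Write $b\circ z$ for the profile $z$ with the action of each leaver of $b$ replaced by his instruction. Let $\bar u_{i,b}=\mathbb E\,u_i(b\circ z(\Pi))$. If $b$ has at least two leavers, then $u_{i,b}=\bar u_{i,b}$. If it has one leaver $\ell$, then $u_{i,b}$ is the same expectation conditioned on an event of probability $e^{-\delta_\ell/3}\ge e^{-1/3}$. Payoffs are nonnegative, so in both cases
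$$\bar u_{i,b}\ge e^{-1/3}\,u_{i,b}. \tag{2}$$

### 5.2 The Cooperative Lottery

Draw three independent objects: a *real* sample $R$ at rate $1/3$, a *decoy* sample $G$ at rate $2/3$, and an integer $D$ with
$$\Pr[D=d]=(d+1)\,2^{-d-2},\qquad d=0,1,2,\dots$$
Given these, the coordinates of $y$ are independent and are defined as follows.

- If $j$ leaves in no copy in $R+G$, draw $y_j$ from $x_j$.
- If $j$ leaves in exactly one copy in $R$, then he follows its instruction with probability $1/(D+1)$, and otherwise pays.
- In all other cases he pays.

Fix a player $i$, and let $R^0=R-R_i$. For a plan $b$, a multiset $P$ and a mixed action $\xi$ of player $i$, define
$$\Phi_b(P,\xi)=\mathbb E\,u_i\big(\xi,\,(b\circ z(P))_{-i}\big).$$
We also allow $b$ to be the *empty plan*, which has no leavers and satisfies $R-b=R$.

The next claim compares $y$ with a threat in which the decoys that involve $i$ are added to the real plans.

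**Claim 5.2** *Condition on values of $R,G,D$ with $|G_i|\le D$. Let $b$ be a copy in $R$, or the empty plan. Then for every $\xi$,*
$$\mathbb E\,[u_i(\xi,y_{-i})\mid R,G,D]\ \ge\ \Phi_b(R-b+G_i,\ \xi).$$

**Proof:** Let $P=R-b+G_i$ and $z=z(P)$. Both $y$ and $z$ have independent coordinates. We couple them one coordinate at a time so that $y_j\in\{(b\circ z)_j,\mathrm{pay}\}$ for every $j\ne i$. Harmlessness then gives the claim.

If $j$ leaves in $b$, then $y_j\in\{b_j,\mathrm{pay}\}$ by construction. Otherwise $(b\circ z)_j=z_j$, and there are three cases.

- Player $j$ leaves in no copy in $R+G$. Then he leaves in no copy in $P$. Both $y_j$ and $z_j$ have law $x_j$, and we make them equal.
- Player $j$ leaves in exactly one copy $c$ in $R$. Then $c$ belongs to $P$, and $P$ has at most $1+|G_i|\le D+1$ copies in which $j$ leaves. So $z_j$ follows $c$ with probability at least $1/(D+1)$. We can therefore arrange that $z_j$ follows $c$ whenever $y_j$ does.
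- In all other cases $y_j=\mathrm{pay}$. □

The decoys are sampled at twice the rate of the threat. This compensates for the factor $1/(D+1)$ and for the requirement $|G_i|\le D$.

**Claim 5.3** *For every nonnegative function $F$ on multisets of plans,*
$$\mathbb E\left[\frac{\mathbf 1\{|G_i|\le D\}}{D+1}\,F(R^0+G_i)\right]=\frac12\,e^{-\delta_i/3}\ \mathbb E\,F(\Pi).$$

**Proof:** For every integer $k\ge0$,
$$\mathbb E\left[\frac{\mathbf 1\{k\le D\}}{D+1}\right]=\sum_{d\ge k}2^{-d-2}=2^{-k-1}.$$
For every multiset $g$ of plans from $B_i$, the Poisson formula gives
$$\Pr[G_i=g]=2^{|g|}\,e^{-\delta_i/3}\,\Pr[\Pi_i=g].$$
Finally, $R^0$ is independent of $(G_i,D)$ and has the same law as $\Pi-\Pi_i$. Summing over $g$ proves the claim. □

### 5.3 Proof of the Main Theorem

**Proof of Theorem 5.1:** We bound $\mathbb E\,u_i(y)$ from below by adding the contributions of several events. The events are disjoint because they prescribe different values of $R_i$. We may ignore all other outcomes because payoffs are nonnegative. Note that $R_i$ is independent of $(R^0,G,D)$.

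*No plan involves $i$.* The event $R_i=G_i=\emptyset$ has probability $e^{-\delta_i}$. On this event $i$ uses $x_i$. The profile $z(R^0)_{-i}$ has law $\tau_{\{i\}}$, and $x_i$ is a best response to it. By Claim 5.2 with the empty plan, this event contributes at least $e^{-\delta_i}r_i$.

*A plan $b$ in which $i$ leaves.* The event $R_i=\{b\}$ has probability $\frac{w_b}{3}e^{-\delta_i/3}$. On this event $i$ follows $b_i$ with conditional probability $1/(D+1)$, independently of $y_{-i}$ given $R,G,D$. Apply Claim 5.2, and then Claim 5.3 with $F=\Phi_b(\cdot,b_i)$. The contribution is at least
$$\frac{w_b}{3}e^{-\delta_i/3}\cdot\frac12e^{-\delta_i/3}\,\mathbb E\,\Phi_b(\Pi,b_i)=\frac{w_b}{6}e^{-2\delta_i/3}\,\bar u_{i,b}.$$

*A plan $b\in B_i$ in which $i$ stays.* Under the threat, $i$ either uses $x_i$ or follows one of the copies in which he leaves. Let $C$ be the set of plans in which $i$ leaves. Let $I(P)$ be the indicator that $P$ contains no plan from $C$, and let $\Pi(c)$ be the number of copies of $c$ in $\Pi$. Bounding an average over copies by their sum, we get
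$$\bar u_{i,b}\le\mathbb E\big[I(\Pi)\,\Phi_b(\Pi,x_i)\big]+\sum_{c\in C}\mathbb E\big[\Pi(c)\,\Phi_b(\Pi,c_i)\big].$$
A Poisson variable $Z$ with mean $t$ satisfies $\mathbb E[Zf(Z)]=t\,\mathbb E f(Z+1)$. Hence
$$\bar u_{i,b}\le\mathbb E\big[I(\Pi)\,\Phi_b(\Pi,x_i)\big]+\sum_{c\in C}\frac{w_c}{3}\,\mathbb E\,\Phi_b(\Pi+c,c_i). \tag{3}$$
We match each term on the right with its own event.

First consider the event $R_i=\{b\}$. If also $I(R^0+G_i)=1$, then $i$ leaves in no copy in $R+G$, so he uses $x_i$. Inserting the factor $1/(D+1)$ only weakens a lower bound. So Claims 5.2 and 5.3, with $F=I\cdot\Phi_b(\cdot,x_i)$, give a contribution of at least
$$\frac{w_b}{6}e^{-2\delta_i/3}\ \mathbb E\big[I(\Pi)\,\Phi_b(\Pi,x_i)\big].$$

Next, for $c\in C$, consider the event $R_i=\{b,c\}$. Since $b\ne c$, it has probability $\frac{w_b}{3}\cdot\frac{w_c}{3}e^{-\delta_i/3}$. On this event $i$ follows $c_i$ with conditional probability $1/(D+1)$, and $R-b=R^0+c$. Claims 5.2 and 5.3, with $F=\Phi_b(\cdot+c,c_i)$, give a contribution of at least
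$$\frac{w_b}{6}e^{-2\delta_i/3}\cdot\frac{w_c}{3}\,\mathbb E\,\Phi_b(\Pi+c,c_i).$$
By (3), these events together contribute at least $\frac{w_b}{6}e^{-2\delta_i/3}\,\bar u_{i,b}$.

Adding all contributions, and using (2) and $\delta_i\le1$, we obtain
$$\mathbb E\,u_i(y)\ \ge\ e^{-\delta_i}r_i+\frac{e^{-2\delta_i/3}}{6}\sum_{b\in B_i}w_b\bar u_{i,b}\ \ge\ (1-\delta_i)r_i+\frac1{6e}\sum_{b\in B_i}w_bu_{i,b}.$$
This is (1) with $\kappa=6e$, and Theorem 3.2 completes the proof. □

## 6 Lower Bounds

### 6.1 Exact Stability

**Theorem 6.1** *There is a pay or play game with no $1$-strong mediator.*

**Proof:** Erdős [5] showed that for every $k$ there is a tournament in which every set of at most $k$ vertices is beaten by a single vertex outside the set. Take such a tournament for $k=80$. Call its $m$ vertices *projects*, and let $\epsilon=1/(18m^2)$.

For each pair of projects $\{p,q\}$, create a *group* of four players, labeled by the four pairs of bits $(\sigma_p,\sigma_q)$. The *members* of $p$ are the players in the groups that contain $p$. The bit $\sigma_p$ splits them into two *sides*. Project $p$ *runs* if one of its sides pays entirely. It *serves* a member if the side opposite to his pays entirely.

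Suppose that $p$ beats $q$. A player in group $\{p,q\}$ who plays saves

- $2+16\epsilon$ if $p$ serves him;
- $2+2\epsilon$ if $q$ serves him and $p$ does not;
- $1$ otherwise.

Savings are nondecreasing in the set of payers, so this is a pay or play game, with $h_i=3$ say.

Suppose that a $1$-strong mediator exists, and let $\pi_p$ be the probability that $p$ runs under $\mu$. Leaving and playing guarantees $1$, so $U_i\ge1$ for all $i$.

Consider group $\{p,q\}$, where $p$ beats $q$. Its total savings are at most $4$ if neither project runs, at most $4+32\epsilon$ if only $p$ runs, and at most $4+4\epsilon$ if only $q$ runs. If both run, then at least three of its players pay, and the total is at most $3$. Hence
$$4\le\sum_{i\text{ in the group}}U_i\le4+32\epsilon\pi_p+4\epsilon\pi_q-\Pr[p\text{ and }q\text{ run}].$$
It follows that $\Pr[p\text{ and }q\text{ run}]\le36\epsilon$, and that every player in the group has
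$$U_i\le1+32\epsilon\pi_p+4\epsilon\pi_q. \tag{4}$$

Since $f\le1+\binom f2$ for every integer $f\ge0$, we get $\sum_p\pi_p\le1+36\epsilon\binom m2\le2$. Call a project *heavy* if $\pi_p>1/40$. There are fewer than $80$ heavy projects, so some project $p^*$ is not heavy and beats all of them.

Let the members of $p^*$ leave and toss a fair coin to decide which side pays while the other plays. Consider a player in group $\{p^*,q\}$.

- If $p^*$ beats $q$, he now gets $1+8\epsilon$, whereas (4) gives $U_i\le1+4.8\epsilon$.
- If $q$ beats $p^*$, then $q$ is not heavy. He now gets at least $1+\epsilon$, whereas (4) gives $U_i\le1+0.9\epsilon$.

Every member gains, a contradiction. □

### 6.2 The Threat and Harmlessness Are Both Needed

We first suppose that the outsiders keep following $\mu$ when a coalition deviates, as they do in a Nash or correlated equilibrium.

**Claim 6.2** *Consider the pay or play game with $h=1$ and $g(T)=1-2^{-|T|}$ for all players. Let $\mu$ be any lottery. Suppose that no coalition $S$ has a lottery $\nu$ with $u_i(\nu\times\mu_{-S})>\kappa U_i$ for all $i\in S$. Then $\kappa\ge n/(8\log_2 2n)$.*

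**Proof:** We may assume that $\kappa\le n$. Let $T$ be the set of players who play under $\mu$. Let $Z=\mathbb E\,2^{-|T|}$ and $V=\sum_iU_i=\mathbb E\,[|T|\,2^{-|T|}]$.

A player who always plays gets at least $Z/2$, so $\kappa U_i\ge Z/2>0$ for all $i$. With $k=n/(4\kappa)$, summing over $i$ gives $kZ\le V/2$. Splitting according to whether $|T|\le k$ gives $V\le kZ+n2^{-k}$. Hence $V\le2n2^{-k}$.

The grand coalition can let player $i$ play alone with probability $U_i/V$. This multiplies every payoff by $1/(2V)$, so $1/(2V)\le\kappa$. Therefore $2^k\le4n\kappa\le4n^2$, which is the claimed bound. □

The next example adapts the idea of pairwise intersecting coalitions behind the $\sqrt n$ bound of [4].

**Claim 6.3** *For infinitely many $n$ there is an $n$-player game with nonnegative payoffs, in which each player has an action with fixed payoff $0$, that has no $\kappa$-strong mediator for $\kappa\le\sqrt{n/2}$.*

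**Proof:** The players are the $n=\binom m2$ two-element subsets of $\{1,\dots,m\}$. *Club* $p$ consists of the players that contain $p$. Each player either pays, or names one of his two clubs together with a member of that club. If all members of a club name that club and the same member $i$, then $i$ gets $1$. All other payoffs are $0$.

Any two clubs share a player, so at most one club is unanimous, and $\sum_iU_i\le1$. Each player is in two clubs, so the payoffs in some club sum to at most $2/m$. By leaving, that club can divide a total of $1$ in any way it likes. It therefore violates Definition 2.2 whenever $\kappa<m/2$. Finally, $m/2>\sqrt{n/2}$. □

### 6.3 Transfers

When utility is transferable, we can determine the optimal factor. In a two-sided game, let
$$\mathrm{val}(S)=\max_{a_S}\sum_{i\in S}u_i(a_S,\mathrm{play}_{-S}).$$
A *$\kappa$-stable division* is a vector $q\ge0$ with $\sum_iq_i=\mathrm{val}(N)$ and $\kappa\sum_{i\in S}q_i\ge\mathrm{val}(S)$ for all $S$.

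**Theorem 6.4** *Every two-sided game has an $e$-stable division. For every $\kappa<e$, some pay or play game has no $\kappa$-stable division.*

**Proof:** Consider the least total of a vector $t\ge0$ with $\sum_{i\in S}t_i\ge\mathrm{val}(S)$ for all $S$. By linear programming duality, it equals the maximum of $\sum_Sw_S\mathrm{val}(S)$ over nonnegative weights with all loads at most $1$.

Put weight $w_S$ on a plan in which all of $S$ leave and attain $\mathrm{val}(S)$. Apply the rounding in the proof of Theorem 4.1 to $u^+$, and sum (1) over the players. By Claim 2.3, this gives $\mathrm{val}(N)\ge\frac1e\sum_Sw_S\mathrm{val}(S)$. So $t/e$, with the remainder of $\mathrm{val}(N)$ added arbitrarily, is an $e$-stable division.

For the lower bound, fix $m>k\ge1$. The players are the pairs $(p,Y)$, where $p\in\{1,\dots,m\}$ and $Y$ is a $k$-element subset of $\{1,\dots,m\}\setminus\{p\}$. Let $Q_p$ be the set of players $(p',Y')$ with $p\in Y'$. If player $(p,Y)$ plays, he saves $1$ when all of $Q_p$ pay, and $0$ otherwise.

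Let $S_p$ consist of $Q_p$ and the players whose first coordinate is $p$. Then $\mathrm{val}(S_p)\ge\binom{m-1}k$, and each player belongs to exactly $k+1$ of these coalitions. A $\kappa$-stable division therefore requires
$$\kappa\,(k+1)\,\mathrm{val}(N)\ge m\binom{m-1}k.$$

In any profile, let $F$ be the set of indices $p$ such that all of $Q_p$ pay, and let $f=|F|$. Player $(p,Y)$ saves $1$ only if $p\in F$ and $Y\cap F=\emptyset$. Hence
$$\mathrm{val}(N)\le\max_{0\le f\le m}\frac{f(m-f)^k}{k!}\le\frac{m^{k+1}\,k^k}{k!\,(k+1)^{k+1}}.$$
Combining the two inequalities gives
$$\kappa\ge\frac{k!\binom{m-1}{k}}{m^k}\Big(1+\frac1k\Big)^k.$$
Letting $m\to\infty$ and then $k\to\infty$ makes the right side tend to $e$. □

## 7 Examples: Vaccination, Competition and Congestion

**Vaccination.** The vaccination and differential pricing games discussed in [14] are pay or play games, so they have $e$-strong mediators. This remains true with heterogeneous prices and losses, under any model of contagion in which a vaccinated player has a fixed cost and vaccinating never raises another player's risk. In interdependent security games [9], a player who invests may still be exposed to others. Whenever investing never hurts the other players, the game is two-sided after normalization, and Theorem 4.1 applies.

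**Competition.** Consider Cournot competition with finitely many nonnegative quantities, including zero, and a nonincreasing price function. Production costs are arbitrary, except that producing nothing is free. Producing nothing is safe and harmless, and producing the largest quantity is most harmful. So there is a mediator under which no group of firms can multiply the profits of all its members by more than $e$. This allows fixed costs and economies of scale, which concavity assumptions exclude.

**Congestion.** Consider a finite congestion game with nondecreasing delays, possibly weighted or player-specific, in which each player may stay home at a fixed cost. Staying home is harmless, but in general no route is most harmful. Theorem 5.1 gives a $6e$-strong mediator, with payoffs measured as savings over staying home.

## 8 Conclusions

In every finite game with safe, harmless actions, a mediator can hold all coalitions to a constant multiplicative gain while keeping exact Nash stability and Pareto efficiency. Two questions remain. The first is the best constant without transfers. For pay or play games it is greater than $1$ and at most $e$, and the lower bound of Theorem 6.4 does not carry over. The second is whether a constant-factor mediator can be computed efficiently in succinct classes such as vaccination games, without the fixed point over exponentially many plans that we use here.
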